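# The Schrödinger Bridge Controller on a Compact Connected Lie Group as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the optimal feedback of the Schrödinger bridge problem stays regular as the noise strength $\sigma$ tends to zero. The state space is a compact connected Lie group with any left-invariant metric, and the endpoint densities are smooth and positive. We prove that the feedback and the controlled density converge, with all their derivatives, on an open set that carries the whole mass of the limiting flow. The initial feedback gain blows up exactly on the singular set of the Kantorovich potential, which is closed and has measure zero. This set is empty if and only if the bridge has a smooth asymptotic expansion to all orders, and the expansion of the density then contains only powers of $\sigma^4$. This is always the case on $\mathsf{SO}(2)$ and $\mathsf{SO}(3)$ with their standard metrics. The main tool is an interior regularity theorem for the Schrödinger system that is uniform in the noise and needs no convexity or curvature assumption.

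## I. Introduction

The Schrödinger bridge problem (SBP) asks for the least costly feedback that steers a noisy system from one probability density function (PDF) to another. Mahmood, Halder and Akhtar [1] solved it for the kinematic equation on a compact connected Lie group $\mathsf G$, at each fixed noise strength $\sigma>0$. Heat kernel estimates bound the *gain* of their controller, that is, its derivative with respect to the state, only by $C\sigma^{-2}$. Here we ask what happens to the controller when the noise is small.

The SBP tends to optimal transport as $\sigma\to0$ [2], [3]. For control problems with a prescribed terminal cost, smooth small-noise expansions are classical [4]. In the SBP, however, the terminal cost is an unknown that depends on $\sigma$, and less is known. The Schrödinger potentials converge [5], [6], and their gradients converge in $L^2$ [7]. For the Euclidean quadratic cost, noise-independent bounds on second derivatives hold under log-concavity assumptions [8], and in the interior when the limiting map is bi-Hölder [9]. The optimal cost has been expanded through order $\sigma^4$ [10], [11]. Finer asymptotics of the potentials are studied in [12], [13], and [13, Sec. 3.2] asks for an expansion when the two marginals differ. To our knowledge, neither convergence of all derivatives nor an expansion to all orders was available for general smooth endpoint PDFs, even on a flat torus.

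Our method compares the optimal coupling with a smooth trial coupling and treats their difference as a current. This current nearly obeys a linear elliptic equation, whose solution gives a better trial coupling. The idea of harmonic approximation in optimal transport is due to Goldman and Otto [14], and our bound on the current is a weighted Pinsker inequality in the spirit of [15].

The contributions are as follows:

1. For local solutions of the Schrödinger system, an algebraic rate of convergence in $L^2$ implies convergence in every $C^m$ (Theorem 1).
2. For every left-invariant metric, the controller converges smoothly near almost every limiting trajectory, and we identify the set where its initial gain blows up (Theorem 2).
3. Bounded gain is equivalent to the existence of a complete asymptotic expansion (Theorem 3).

Sec. II collects the known results that we use, and Sec. III states the problem. Sec. IV contains the results, Sec. V gives examples, and Sec. VI concludes. Proofs are deferred to the Appendix.

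## II. Preliminaries

**Geometry.** Let $n=\dim\mathsf G\ge1$, and fix any inner product on the Lie algebra. It defines a left-invariant metric, with distance $d$, gradient $\nabla$, Laplace–Beltrami operator $\Delta$ and Riemannian exponential $\mathrm{Exp}$. The Haar probability measure is $\mu$. We identify a vector field with its components in a left-invariant orthonormal frame. The cost $c:=d^2/2$ is smooth off the closed cut locus $\mathrm{Cut}\subset\mathsf G\times\mathsf G$.

**Asymptotic Notation.** Put $\varepsilon:=\sigma^2$. Constants $C,\kappa>0$ do not depend on $\varepsilon$, and $O(\varepsilon^\infty)$ means $O(\varepsilon^N)$ for every $N$. A family of functions is *smoothly bounded* on a set if it is bounded there in every $C^m$. Let $B_\delta\subset\mathbb R^n$ be the ball of radius $\delta$ about $0$. The *order* of a family $F$ defined near $0$ is
$$\operatorname{ord}F:=\sup\{\alpha:\ \|F\|_{L^2(B_\delta)}=O(\varepsilon^\alpha)\text{ for some }\delta>0\}.$$
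Sobolev interpolation gives the following fact.

- **(I)** Suppose $F$ is smoothly bounded on a ball and is $O(\varepsilon^\alpha)$ there in some norm $H^{-k}$, $k\ge0$. Then on any smaller concentric ball, $F=O(\varepsilon^{\alpha'})$ in every $C^m$, for all $\alpha'<\alpha$.

**Heat Kernel.** Let $k_h$ be the kernel of $e^{h\Delta/2}$. For $0<h\le1$ the following hold.

- **(K1)** $C^{-1}h^{-n/2}\le k_h\,e^{c/h}\le Ch^{-n}$ [16, Thm. 5.3.4].
- **(K2)** $|\nabla_x^jk_h(x,y)|\le C_jh^{-j}k_h(x,y)$ for all $j$ [17].
- **(K3)** $\log(h^{n/2}k_he^{c/h})$ is smoothly bounded on compact sets disjoint from $\mathrm{Cut}$ [18].

**Optimal Transport.** Let $\rho_0,\rho_1$ be smooth positive PDFs. The *Kantorovich potentials* $(u,v)$ maximize $\int u\rho_0\,d\mu+\int v\rho_1\,d\mu$ among continuous pairs with
$$D(x,y):=c(x,y)-u(x)-v(y)\ge0 .$$
The maximum equals the least value of $\int c\,d\pi$ over couplings $\pi$ of $\rho_0$ and $\rho_1$. We use the following facts, and their counterparts with $u$ and $v$ exchanged.

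- **(T1)** The pair is Lipschitz and unique up to adding opposite constants. If $u$ is differentiable at $x$, then $D(x,\cdot)$ vanishes exactly at $T(x):=\mathrm{Exp}_x(-\nabla u(x))$, and this geodesic is minimizing. The map $T$ pushes $\rho_0$ to $\rho_1$ [19].
- **(T2)** If $(x,y)\in\mathrm{Cut}$, the second difference quotients of $c(\cdot,y)$ at $x$ are unbounded below. For almost every $x$, we have $(x,T(x))\notin\mathrm{Cut}$ and $\rho_0(x)=\rho_1(T(x))\,|\det dT(x)|$ [20, Props. 2.5 and 4.1, Thm. 4.2].
- **(T3)** The map $T$ is $C^1$ outside a closed null set [21, Thm. 1.4].

**Definition 1 (Regular and singular sets).** The *regular set* $\mathcal X$ is the largest open set on which $u$ is $C^\infty$. The *singular set* is $\Sigma:=\mathsf G\setminus\mathcal X$.

## III. Problem Formulation

Fix smooth positive PDFs $\rho_0,\rho_1$, and let $(e_i)$ be an orthonormal basis of the Lie algebra. The SBP minimizes $\mathbb E\int_0^1\frac12|\Omega|^2dt$ subject to
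$$dR=R\,\widehat\Omega(R,t)\,dt+\sigma\sum_{i=1}^nRe_i\circ dW^i_t,\qquad R(0)\sim\rho_0,\quad R(1)\sim\rho_1 .$$

By [1, Thm. 1], there are functions $u_\varepsilon,v_\varepsilon$, unique up to adding opposite constants, such that
$$\pi_\varepsilon(x,y):=e^{(u_\varepsilon(x)+v_\varepsilon(y))/\varepsilon}\,k_\varepsilon(x,y)\tag{1}$$
has marginals $\rho_0$ and $\rho_1$. These two marginal conditions form the *Schrödinger system*, and they imply that $u_\varepsilon,v_\varepsilon$ are smooth. Set
$$S(z,t):=\varepsilon\log\!\int k_{\varepsilon(1-t)}(z,y)\,e^{v_\varepsilon(y)/\varepsilon}d\mu(y),\qquad \widehat S(z,t):=\varepsilon\log\!\int k_{\varepsilon t}(z,x)\,e^{u_\varepsilon(x)/\varepsilon}d\mu(x).$$
The optimal controller and PDF are $\Omega^\sigma=\nabla S$ and $\rho^\sigma=e^{(S+\widehat S)/\varepsilon}$. The heat equation gives
$$\partial_tS=-\tfrac12|\nabla S|^2-\tfrac\varepsilon2\Delta S,\qquad \partial_t\widehat S=\tfrac12|\nabla\widehat S|^2+\tfrac\varepsilon2\Delta\widehat S.\tag{2}$$
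With $\theta:=(S-\widehat S)/2$, this takes the familiar fluid form (cf. [22])
$$\partial_t\rho^\sigma+\operatorname{div}(\rho^\sigma\nabla\theta)=0,\qquad \partial_t\theta+\tfrac12|\nabla\theta|^2=-\frac{\varepsilon^2}2\,\frac{\Delta\sqrt{\rho^\sigma}}{\sqrt{\rho^\sigma}},\tag{3}$$
and $\Omega^\sigma=\nabla\theta+\frac\varepsilon2\nabla\log\rho^\sigma$.

**Problem 1.** Determine where the derivatives of $\Omega^\sigma$ remain bounded as $\sigma\to0$, and when $(\rho^\sigma,\Omega^\sigma)$ has an asymptotic expansion in $\sigma$.

## IV. The Controller at Small Noise

### A. Preparatory results

For $x\in\mathcal X$, the limiting trajectory is $\Phi_t(x):=\mathrm{Exp}_x(-t\nabla u(x))$. These trajectories fill the set
$$\mathcal W:=\{(\Phi_t(x),t):x\in\mathcal X,\ 0\le t\le1\}.$$

**Lemma 1 (The regular set).**

1. If $u$ is $C^{1,1}$ near $x$, then $x\in\mathcal X$. Moreover, $\mu(\Sigma)=0$.
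2. $T$ is a diffeomorphism from $\mathcal X$ onto the regular set of $v$, and its graph over $\mathcal X$ avoids $\mathrm{Cut}$. For $x\in\mathcal X$, each of $D(x,\cdot)$ and $D(\cdot,T(x))$ has a single zero, at which its Hessian is positive definite.
3. For $x\in\mathcal X$ and $t\in[0,1]$, the function $c(\Phi_t(x),\cdot)-(1-t)v$ has a unique minimizer, namely $T(x)$, and this minimizer is nondegenerate. The map $(x,t)\mapsto(\Phi_t(x),t)$ is a diffeomorphism onto $\mathcal W$, which is open in $\mathsf G\times[0,1]$.

We may therefore define smooth fields $\Omega^0,\rho^0$ on $\mathcal W$ by
$$\Omega^0(\Phi_t(x),t):=\partial_t\Phi_t(x),\qquad \rho^0(\cdot,t)\,\mu:=(\Phi_t)_\#(\rho_0\,\mu).$$
Each time slice of $\mathcal W$ has $\rho^0$-mass one.

**Lemma 2 (First estimates).** Normalize by $\int(u_\varepsilon-u)\,d\mu=0$. Then:

1. $\|\nabla^ju_\varepsilon\|_\infty+\|\nabla^jv_\varepsilon\|_\infty\le C_j\varepsilon^{1-j}$ for $j\ge1$ and $\varepsilon\le1$.
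2. $(u_\varepsilon,v_\varepsilon)\to(u,v)$ uniformly.
3. $\|\nabla u_\varepsilon-\nabla u\|^2_{L^2(\mathcal K)}=O(\varepsilon\log(1/\varepsilon))$ for compact $\mathcal K\subset\mathcal X$.

Estimates of this kind are known (cf. [5], [7]); we include a short proof. We also need a standard form of Laplace's method.

**Lemma 3.** Let $V\subset\mathbb R^n$ be a ball. Let $\Psi(x,y)$, $\log b(x,y)$ and $y_*(x)\in V$ be smoothly bounded families, with $\operatorname{dist}(y_*,\partial V)\ge\kappa$. Suppose that $\Psi(x,y_*(x))=0$ and $\Psi(x,y)\ge\kappa|y-y_*(x)|^2$ for $y\in V$. Then
$$\log\Big(h^{-n/2}\int_Vb\,e^{-\Psi/h}\,dy\Big)$$
is smoothly bounded in $x$, uniformly in $h\in(0,1]$.

### B. Interior regularity for the Schrödinger system

The next theorem is purely local. It is written in coordinates in which the limiting transport map is the identity.

**Theorem 1 (Interior regularity, uniformly in the noise).** Let $B\subset\mathbb R^n$ be a closed ball about $0$. Let $f>0$ on $B$ and $D$ on $B\times B$ be fixed smooth functions, with $\kappa|x-y|^2\le D\le C|x-y|^2$. Consider
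$$\pi(x,y)=\varepsilon^{-n/2}\,a(x,y)\exp\frac{P(x)-Q(y)-D(x,y)}\varepsilon,$$
where the smooth functions $a,P,Q$ depend on $\varepsilon$. Assume:

- **(A1)** $\log a$ is smoothly bounded.
- **(A2)** $P,Q\to0$ uniformly, and $\|\nabla^jP\|_\infty=O(\varepsilon^{1-j})$ for $j\ge1$.
- **(A3)** On $\frac12B$, we have $\int_B\pi(\cdot,y)\,dy=f+O(\varepsilon^\infty)$ in $C^1$ and $\int_B\pi(x,\cdot)\,dx=f+O(\varepsilon^\infty)$ in $C^0$.
- **(A4)** $\operatorname{ord}P\ge\nu$ for some $\nu\in(0,\frac12]$.

Then for every $m$ and every $\alpha<\nu$, there is $\delta>0$ such that $\|P\|_{C^m(B_\delta)}=O(\varepsilon^\alpha)$.

### C. Convergence and expansion of the controller

Our main result holds for every left-invariant metric and all smooth positive endpoint PDFs.

**Theorem 2 (Smooth convergence and the blow-up set).**

1. For every compact $\mathcal K\subset\mathcal W$, every $m$ and every $\alpha<1$,
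$$\|\Omega^\sigma-\Omega^0\|_{C^m(\mathcal K)}+\|\rho^\sigma-\rho^0\|_{C^m(\mathcal K)}=O(\sigma^\alpha).$$
The norms include time derivatives, and $\mathcal K$ may meet $t=0$ and $t=1$.
2. A point $x$ belongs to the closed null set $\Sigma$ if and only if, for every neighborhood $U$ of $x$,
$$\sup_U|\nabla\Omega^\sigma(\cdot,0)|\longrightarrow\infty\quad\text{as }\sigma\to0 .$$

**Corollary 1.** For each $\delta>0$ there is $K<\infty$ such that, for all small $\sigma$, the optimally controlled state satisfies $\sup_{t}|\nabla\Omega^\sigma(R(t),t)|\le K$ with probability at least $1-\delta$.

**Theorem 3 (Complete expansion).** The following are equivalent.

- **(a)** $\Sigma=\emptyset$.
- **(b)** $\|\nabla\Omega^\sigma(\cdot,0)\|_\infty$ is bounded along some sequence $\sigma\to0$.
- **(c)** There are smooth functions $\rho^{(j)},\theta^{(j)}$ on $\mathsf G\times[0,1]$, with $\rho^{(0)}>0$, such that for every $N$, in every $C^m(\mathsf G\times[0,1])$,
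$$\rho^\sigma=\sum_{j=0}^{N-1}\sigma^{4j}\rho^{(j)}+O(\sigma^{4N}),\qquad \Omega^\sigma=\frac{\sigma^2}2\nabla\log\rho^\sigma+\sum_{j=0}^{N-1}\sigma^{4j}\,\nabla\theta^{(j)}+O(\sigma^{4N}).$$

The leading terms are $\rho^{(0)}=\rho^0$ and $\nabla\theta^{(0)}=\Omega^0$. In particular,
$$\Omega^\sigma=\Omega^0+\tfrac{\sigma^2}2\nabla\log\rho^0+O(\sigma^4).\tag{4}$$
Each further coefficient is found by solving one linear elliptic equation on $\mathsf G$, always with the same operator.

**Corollary 2.** Suppose $\Sigma=\emptyset$, and fix $N$ and $m$.

1. The optimal cost equals $\frac{\sigma^2}2\int(\rho_1\log\rho_1-\rho_0\log\rho_0)\,d\mu$ plus a quantity with a complete expansion in powers of $\sigma^4$.
2. Let $\Pi_\Lambda$ retain the Peter–Weyl modes with eigenvalue at most $\Lambda^2$ for a fixed bi-invariant Laplacian. Then $\|\Omega^\sigma-\Pi_\Lambda\Omega^\sigma\|_\infty\le C_N\Lambda^{-N}$ for all $\sigma\in(0,1]$ and $\Lambda\ge1$.
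3. Let $I_\sigma$ be the polynomial of degree less than $N$ with $I_\sigma(j\sigma^2)=\Omega^{\sigma\sqrt j}$ for $j=1,\dots,N$. Then
$$\sup_{0\le s\le\sigma}\|\Omega^s-I_\sigma(s^2)\|_{C^m}=O(\sigma^{2N}).$$

Thus $N$ solutions of the Schrödinger system at noise at least $\sigma$ give the controller at *every* smaller noise level, including zero, with error $O(\sigma^{2N})$.

## V. Examples

### A. SBP on $\mathsf{SO}(2)$

On a flat torus, smooth positive PDFs have smooth Kantorovich potentials [23]. The expansion in Theorem 3 and Corollary 2 therefore hold on $\mathsf{SO}(2)$ and on all tori. This includes the von Mises endpoints used in [1].

### B. SBP on $\mathsf{SO}(3)$

With a bi-invariant metric, $\mathsf{SO}(3)$ is a round sphere modulo $\pm1$. Lift the PDFs to the sphere. Their potentials are smooth [24]. They are even by uniqueness, so they descend to the potentials on $\mathsf{SO}(3)$. Hence $\Sigma=\emptyset$ for all smooth positive endpoints, such as the matrix Fisher PDFs proportional to $e^{\operatorname{tr}(F^\top R)}$. (The $\mathsf{SO}(3)$ endpoints used in [1] are only Lipschitz, so they are outside our hypotheses.)

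Other inner products on $\mathfrak{so}(3)$ have some negative sectional curvature [25]. For each of them there are smooth positive PDFs whose optimal map is discontinuous [26], [27, Ch. 12]. Then $\Sigma\ne\emptyset$, and the gain diverges. The exceptional set in Theorem 2 therefore cannot be removed, even for attitude control.

## VI. Concluding Remarks

As the noise vanishes, the initial gain of the Schrödinger bridge controller blows up precisely where the Kantorovich potential is singular. Along the trajectories from all other points, every derivative converges. The group structure served only to write the control in a frame and to define Peter–Weyl modes, so Theorems 2 and 3 hold, with the same proofs, on every closed connected Riemannian manifold. We do not know whether the rate in Theorem 2 is optimal when $\Sigma\ne\emptyset$, and we do not claim that the series in Theorem 3 converge.

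## Appendix

### Proof of Lemma 1

*Part 1.* Suppose $u$ is $C^{1,1}$ near $x$. Since $c(\cdot,T(x))-u$ is minimal at $x$, (T2) shows that $(x,T(x))\notin\mathrm{Cut}$. In coordinates near $x$, the Jacobian equation then reads
$$\log\det\big(A(x,\nabla u)-\nabla^2u\big)=b(x,\nabla u)\quad\text{a.e.},$$
with $A,b$ smooth and $A-\nabla^2u\ge0$. This matrix is bounded and its determinant is bounded below, so it stays in a compact set of positive definite matrices.

Replace $\log\det$ by the infimum of its tangent planes over that set. The equation becomes concave and uniformly elliptic in $-\nabla^2u$, with Lipschitz dependence on $x$. A $C^{1,1}$ solution is a viscosity solution, so the Evans–Krylov theorem and its perturbation version [28, Thms. 6.6 and 8.1] give $u\in C^{2,\alpha}$. Schauder estimates then give $u\in C^\infty$.

By (T2) and (T3), there is an open set of full measure on which $T$ is $C^1$ and its graph avoids $\mathrm{Cut}$. There $\nabla u=\nabla_xc(x,T(x))$ is $C^1$. Hence $\mu(\Sigma)=0$.

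*Part 2.* The Jacobian equation holds throughout $\mathcal X$ by continuity, so $T$ is a local diffeomorphism. The identity $v(T(x))=c(x,T(x))-u(x)$ shows that $v$ is smooth on $T(\mathcal X)$. Applying (T1) to both potentials gives uniqueness of the zeros and injectivity of $T$. Surjectivity follows by symmetry.

Differentiating $\nabla_yD(x,T(x))=0$ gives $\nabla_y^2D\cdot dT=-\nabla_x\nabla_yc$, which is invertible off $\mathrm{Cut}$. Since $D\ge0$, the Hessian $\nabla_y^2D$ is positive definite. The same argument applies to $\nabla^2_xD$.

*Part 3.* Let $z=\Phi_t(x)$. The pair $(z,T(x))$ avoids $\mathrm{Cut}$, because it bounds a subsegment of the geodesic from $x$ to $T(x)$. The statement about the minimizer is clear for $t=1$, and it is Part 2 for $t=0$. For $0<t<1$, the triangle inequality gives
$$\frac{c(z,y)}{1-t}-v(y)\ \ge\ D(x,y)+u(x)-\frac{c(x,z)}t,$$
with equality at $y=T(x)$. So Part 2 applies again.

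By the implicit function theorem, the minimizer $y(z,t)$ is smooth near each point of $\mathcal W$. Thus $(z,t)\mapsto(T^{-1}y(z,t),t)$ is a smooth left inverse of $(x,t)\mapsto(\Phi_t(x),t)$. The inverse function theorem finishes the proof. ∎

### Proof of Lemma 2

The first marginal condition is
$$u_\varepsilon(x)=\varepsilon\log\rho_0(x)-\varepsilon\log\int k_\varepsilon(x,y)\,e^{v_\varepsilon(y)/\varepsilon}d\mu(y).\tag{5}$$
Together with (K2) and symmetry, this gives Part 1.

Put $\ell=\varepsilon\log(1/\varepsilon)$. By (K1), $\varepsilon\log\pi_\varepsilon=u_\varepsilon+v_\varepsilon-c+O(\ell)$. The function $\log\pi_\varepsilon(x,\cdot)$ is $C/\varepsilon$-Lipschitz and $\pi_\varepsilon(x,\cdot)$ has bounded integral, so $\pi_\varepsilon\le C\varepsilon^{-n}$. Also $\iint\pi_\varepsilon\log\pi_\varepsilon\ge0$ by Jensen's inequality. Therefore
$$u_\varepsilon(x)+v_\varepsilon(y)\le c(x,y)+C\ell,\qquad \iint c\,\pi_\varepsilon\le\int u_\varepsilon\rho_0+\int v_\varepsilon\rho_1+C\ell.\tag{6}$$
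By Part 1 and (6), the pairs $(u_\varepsilon,v_\varepsilon)$ are precompact, and each limit is a Kantorovich pair. Now (T1) gives Part 2.

Integrate the first inequality of (6) against an optimal coupling and combine it with the second. This yields $\iint D\,\pi_\varepsilon\le C\ell$. For $x\in\mathcal K$ and all $y$,
$$|\varepsilon\nabla_x\log k_\varepsilon(x,y)+\nabla u(x)|\le C\big(\varepsilon+d(y,T(x))\big)\le C\big(\varepsilon+\sqrt{D(x,y)}\big).$$
The first bound follows from (K3) for $y$ near $T(x)$, and from (K2) elsewhere. The second follows from Lemma 1. Differentiating (5) and using Jensen's inequality, we get
$$|\nabla u_\varepsilon-\nabla u|^2(x)\le C\varepsilon^2+C\int D(x,y)\,\pi_\varepsilon(x,y)\,d\mu(y).$$
Integration over $\mathcal K$ gives Part 3. ∎

### Proof of Lemma 3

Insert a smooth cutoff in $y-y_*(x)$. The part away from $y_*$ is $O(h^\infty)$, with all its $x$-derivatives. In the remaining part substitute $y=y_*(x)+\sqrt h\,\zeta$. Then
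$$\Psi/h=\int_0^1(1-s)\,\nabla_y^2\Psi\big(x,y_*+s\sqrt h\,\zeta\big)[\zeta,\zeta]\,ds .$$
This quantity lies between $\kappa|\zeta|^2$ and $C|\zeta|^2$, and each of its $x$-derivatives is $O(|\zeta|^2)$. So the integral is bounded below, and all its $x$-derivatives are bounded. ∎

### Proof of Theorem 1

Put $\beta=2\nu/(n+3)$ and $\gamma=\beta/3$. Call a family $w$ a *trial function* if it is smoothly bounded near $0$ and $\operatorname{ord}w\ge\nu$.

**Claim.** *If $w$ is a trial function and $0<\alpha<\operatorname{ord}(P-w)$, then there is a family $w'$, smoothly bounded near $0$, with*
$$\operatorname{ord}(P-w')\ge\alpha+\frac\gamma{n+2}.$$

Steps 1–5 prove the Claim. All statements there concern small $\varepsilon$ and a small ball about $0$, whose radius does not depend on $\varepsilon$.

*Step 1: Localization.* By (A2), $\pi$ and $\nabla_x\pi$ are $O(\varepsilon^\infty)$ at any fixed distance from the diagonal. So near $0$, the integrals in (A3) may be restricted to any fixed small ball.

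Since $P$ is uniformly Lipschitz, $\|P\|_\infty\le C\|P\|_{L^2}^{2/(n+2)}$ on a ball. Hence $P=O(\varepsilon^\beta)$ near $0$. The second condition in (A3) then gives $Q=O(\varepsilon^\beta)$ near $0$. Because $2\gamma<\beta$, both $\pi$ and $\nabla_x\pi$ are $O(\varepsilon^\infty)$ where $|x-y|\ge\varepsilon^\gamma$.

*Step 2: The trial coupling.* By (I), $w=O(\varepsilon^\beta)$ in every $C^m$ on some ball $B_{\delta_0}$. Shrink $\delta_0$ so that $\nabla_x^2D\ge\kappa I$ on $B_{\delta_0}\times B_{\delta_0}$. For $y\in B_{\delta_0/2}$, the function $D(\cdot,y)-w$ has a unique minimizer $\tau(y)$ in $B_{\delta_0}$, and $\tau-\mathrm{id}=O(\varepsilon^\beta)$ in every $C^m$. Denote the minimum value by $-z_0(y)$, and put
$$D^w(x,y):=D(x,y)-w(x)+z_0(y),\qquad \xi:=\tau(y)-x,\qquad H(x):=(\nabla_x^2D)(x,x).$$
Then $\kappa|\xi|^2\le D^w\le C|\xi|^2$. Taylor's formula about $x=\tau(y)$ gives
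$$\nabla_xD^w=-\big(H(x)+O(\varepsilon^\gamma)\big)\,\xi\qquad\text{for }|x-y|\le\varepsilon^\gamma.\tag{7}$$

Define
$$\pi^w:=\varepsilon^{-n/2}\,a\,e^{(w(x)-z(y)-D)/\varepsilon},$$
with $z$ chosen so that $\int_{B_{\delta_0}}\pi^w\,dx=f(y)$. By Lemma 3, $(z-z_0)/\varepsilon$ is smoothly bounded. Hence $\pi^w=\varepsilon^{-n/2}b\,e^{-D^w/\varepsilon}$ with $\log b$ smoothly bounded. In particular, for some $\kappa_0>0$,
$$\pi^w\le C\varepsilon^{-n/2}e^{-2\kappa_0|\xi|^2/\varepsilon}.\tag{8}$$
Apply Lemma 3 again, now integrating in $y$ with $y_*=\tau^{-1}(x)$. It shows that the residual
$$r(x):=f(x)-\int_{B_{\delta_0/2}}\pi^w\,dy$$
is smoothly bounded near $0$.

Let $p=P-w$ and $q=Q-z$, so that $\pi=e^{(p(x)-q(y))/\varepsilon}\pi^w$. Define the current, its energy and its flux by
$$J:=(\pi-\pi^w)\,\mathbf 1_{|x-y|\le\varepsilon^\gamma},\qquad E(x):=\int\big(p(x)-q(y)\big)J\,dy,\qquad j(x):=\int\xi\,J\,dy .$$
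The integrand of $E$ is nonnegative, and $E$ is bounded. On the support of $J$ we have $|\xi|\le2\varepsilon^\gamma$. By Step 1 and (8),
$$\int J\,dy=r(x)+O(\varepsilon^\infty),\qquad\int J\,dx=O(\varepsilon^\infty).\tag{9}$$

*Step 3: The energy controls the current.* We show that
$$\int(|\xi|+\sqrt\varepsilon)\,|J|\,dy\le C\sqrt{E(x)}.\tag{10}$$
All integrals in this step are over $|y-x|\le\varepsilon^\gamma$. Put $\lambda=(p(x)-q(y))/\varepsilon$.

Where $\lambda\le1+\kappa_0|\xi|^2/\varepsilon$, (8) gives $\pi\le C\varepsilon^{-n/2}e^{-\kappa_0|\xi|^2/\varepsilon}$. Elsewhere $\pi\le2J$ and $\kappa_0|\xi|^2\le p-q$. Therefore
$$\int(|\xi|+\sqrt\varepsilon)^2\,(\pi+\pi^w)\,dy\le C(\varepsilon+E).\tag{11}$$

If $E(x)\ge\varepsilon$, then (10) follows from $|J|\le\pi+\pi^w$, the Cauchy–Schwarz inequality and (11). If $E(x)<\varepsilon$, we use $|\tanh(\lambda/2)|\le|\lambda|/2$, which gives
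$$J^2\le\frac{(p-q)J}{2\varepsilon}\,(\pi+\pi^w).$$
By Cauchy–Schwarz and (11), the square of the left side of (10) is then at most $C\varepsilon^{-1}E\,(\varepsilon+E)\le2CE$. This proves (10).

*Step 4: Two identities and an energy estimate.* Direct differentiation gives
$$\varepsilon\nabla_x(\pi-\pi^w)=\pi\,\nabla p-(\nabla_xD^w-\varepsilon\nabla_x\log a)(\pi-\pi^w).$$
Integrate over $y\in B_{\delta_0/2}$ and use (A3), (7) and (10). We obtain
$$f\nabla p+Hj=\varepsilon\nabla r+O(\varepsilon^\gamma\sqrt E)+O(\varepsilon^\infty).\tag{12}$$
For small $\delta$ and $\zeta\in C_c^\infty(B_\delta)$, (9) gives
$$\int\zeta\,r\,dx=\iint\big(\zeta(x)-\zeta(x+\xi)\big)J\,dx\,dy+O(\varepsilon^\infty)\|\zeta\|_\infty .\tag{13}$$
Only $x\in B_{2\delta}$ contributes to the double integral. By (10), that integral is at most $C\|\zeta\|_{C^1}\|\sqrt E\|_{L^2(B_{2\delta})}$ in absolute value. Since $r$ is smoothly bounded, (I) shows that $r$ and $\nabla r$ have order at least $\operatorname{ord}\sqrt E$.

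Now take $\zeta\ge0$ equal to $1$ on $B_{\delta/2}$. Then
$$\begin{aligned}\int_{B_{\delta/4}}E\,dx&\le\iint\zeta(\tau(y))\,\big(p(x)-q(y)\big)J\,dx\,dy\\&=\int\zeta\,p\,r\,dx+\iint p(x)\big(\zeta(x+\xi)-\zeta(x)\big)J\,dx\,dy+O(\varepsilon^\infty)\\&\le C\|p\|_{L^2(B_{2\delta})}\Big(\|r\|_{L^2(B_{2\delta})}+\|\sqrt E\|_{L^2(B_{2\delta})}\Big)+O(\varepsilon^\infty).\end{aligned}$$
The equality uses both parts of (9), and the last line uses (10).

Since $\delta$ can be arbitrarily small, $2\operatorname{ord}\sqrt E\ge\operatorname{ord}p+\operatorname{ord}\sqrt E$. As $\operatorname{ord}\sqrt E\in[0,\infty]$, it follows that $\operatorname{ord}\sqrt E\ge\operatorname{ord}p$. Together with (10) and (12), this gives a $\delta>0$ for which
$$\sqrt E,\quad r,\quad\nabla r,\quad\nabla p\quad\text{are all }O(\varepsilon^\alpha)\text{ in }L^2(B_{2\delta}).\tag{14}$$

*Step 5: Harmonic approximation.* The operator $L:=\operatorname{div}(fH^{-1}\nabla\,\cdot\,)$ is uniformly elliptic near $0$, and its coefficients are smooth and independent of $\varepsilon$. Put
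$$F:=Lp+r-\varepsilon\operatorname{div}(H^{-1}\nabla r).$$
For $\zeta\in C_c^\infty(B_\delta)$, (12) and (14) give
$$\int\zeta F\,dx=\int(\nabla\zeta\cdot j+\zeta\,r)\,dx+O(\varepsilon^{\alpha+\gamma})\|\zeta\|_{C^1}.$$
On the support of $J$,
$$|\zeta(x+\xi)-\zeta(x)-\nabla\zeta(x)\cdot\xi|\le C\varepsilon^\gamma|\xi|\,\|\zeta\|_{C^2}.$$
So (13), (10) and (14) yield $\int\zeta F\,dx=O(\varepsilon^{\alpha+\gamma})\|\zeta\|_{C^2}$.

Fix $\chi\in C_c^\infty(B_\delta)$ equal to $1$ on $B_{\delta/2}$. By Sobolev embedding, $\|\chi F\|_{H^{-n-3}}=O(\varepsilon^{\alpha+\gamma})$. By (14), $\|\chi F\|_{H^{-1}}=O(\varepsilon^\alpha)$. Interpolation gives
$$\|\chi F\|_{H^{-2}}=O\big(\varepsilon^{\alpha+\gamma/(n+2)}\big).$$
Let $g\in H_0^1(B_\delta)$ solve $Lg=\chi F$. By duality with the $H^2$ estimate for the Dirichlet problem, $\|g\|_{L^2}=O(\varepsilon^{\alpha+\gamma/(n+2)})$.

On $B_{\delta/2}$, the function $p-g$ is bounded in $L^2$ and satisfies
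$$L(p-g)=-r+\varepsilon\operatorname{div}(H^{-1}\nabla r).$$
The right side is smoothly bounded. Interior elliptic estimates show that $p-g$ is smoothly bounded on $B_{\delta/4}$. Take $w':=w+p-g$. Then $P-w'=g$, which proves the Claim.

*Step 6: Iteration.* Start from $w=0$. If $\operatorname{ord}(P-w)\ge A\ge\nu$, apply the Claim with $\alpha=A-\gamma/(2n+4)$. It gives $\operatorname{ord}(P-w')\ge A+\gamma/(2n+4)$. By (A4), $\operatorname{ord}w'\ge\nu$, so $w'$ is again a trial function.

Fix an integer $k>m+n/2$. After finitely many steps we obtain a trial function $w$ with $\|P-w\|_{L^2}=O(\varepsilon^{2k+2})$ on some ball. By (A2), $\|P-w\|_{H^{2k}}=O(\varepsilon^{-2k})$ there. Interpolation gives $\|P-w\|_{H^k}=O(\varepsilon)$, and hence $P-w=O(\varepsilon)$ in $C^m$. Finally, for each $\alpha<\nu$, (I) gives $w=O(\varepsilon^\alpha)$ in $C^m$ near $0$. ∎

### Proof of Theorem 2

*Step 1: The potentials.* Let $x_0\in\mathcal X$. Take a chart $\psi:B\to\mathcal X$ with $\psi(0)=x_0$ for the first variable, and the chart $T\circ\psi$ for the second. Choose $B$ so small that the product of the two images avoids $\mathrm{Cut}$.

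By (K3) and Lemma 1, the coupling (1) has the form in Theorem 1, and (A1) holds. Here
$$P=u_\varepsilon-u-m_\varepsilon,\qquad Q=v-v_\varepsilon-m_\varepsilon,$$
where $m_\varepsilon$ is the mean of $u_\varepsilon-u$ over $B$. Lemma 2 gives (A2). With the Poincaré inequality, it also gives (A4) for $\nu=\frac12$.

By the Jacobian equation, both marginals have the same density $f$ in these charts. Suppose one variable lies in the image of $\frac12B$ and the other lies outside the image of $B$. Then $D\ge\kappa$ by Lemma 1. By (K1), (K2) and Lemma 2, $\pi_\varepsilon$ and its gradient are $O(\varepsilon^\infty)$ there. This proves (A3).

Theorem 1, a finite covering and symmetry now give
$$\nabla u_\varepsilon-\nabla u=O(\varepsilon^\alpha)\ \text{ in }C^m_{\rm loc}(\mathcal X),\qquad\nabla v_\varepsilon-\nabla v=O(\varepsilon^\alpha)\ \text{ in }C^m_{\rm loc}(T(\mathcal X)),\tag{15}$$
for all $m$ and all $\alpha<\frac12$. Fix such an $\alpha>0$.

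*Step 2: The controller.* Let $(z,t)$ range over a small neighborhood of $(\Phi_{t_0}(x_0),t_0)$ in $\mathcal W$. Put $s=1-t$ and $\Psi(y)=c(z,y)-s\,v_\varepsilon(y)$.

By Lemma 1(3), Lemma 2(2) and (15), $\Psi$ has a unique minimizer $y_\varepsilon(z,t)$, well inside a small fixed ball $V$ about $T(x_0)$. Moreover, $\Psi-\min\Psi$ is at least $\kappa\,d(y,y_\varepsilon)^2$ on $V$ and at least $\kappa$ outside $V$. The minimizer solves $\nabla_yc(z,y)=s\nabla v_\varepsilon(y)$. By (15) and the implicit function theorem, it converges at rate $\varepsilon^\alpha$ in every $C^m$.

We have $\min\Psi=-sZ$, where
$$Z:=v_\varepsilon(y_\varepsilon)-\tfrac s2|\nabla v_\varepsilon(y_\varepsilon)|^2.$$
By the first variation formula, $\nabla Z$ is the parallel transport of $\nabla v_\varepsilon(y_\varepsilon)$ to $z$ along the minimizing geodesic. With $v$ in place of $v_\varepsilon$, this vector is $\Omega^0$. Hence $\nabla Z=\Omega^0+O(\varepsilon^\alpha)$ in every $C^m$.

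For $s=0$ we have $S=Z$. For $h:=\varepsilon s>0$,
$$e^{(S-Z)/\varepsilon}=e^{-Z/\varepsilon}\int k_h\,e^{v_\varepsilon/\varepsilon}\,d\mu(y)=\int\big(k_he^{c/h}\big)\,e^{-(\Psi-\min\Psi)/h}\,d\mu(y).$$
By (K3) and Lemma 3, the contribution of $V$ has a smoothly bounded logarithm as a function of $z$. By (K1), the remaining contribution is $O(h^\infty)$. So are its $z$-derivatives, since by (K2) each derivative of the middle expression costs at most a factor $C/h$.

Thus $(S-Z)/\varepsilon$ is smoothly bounded in $z$, uniformly in $t$. The same argument applies to $\widehat S$ with time reversed. We obtain
$$\nabla S=\Omega^0+O(\varepsilon^\alpha),\qquad\nabla\widehat S=-\Omega^0+O(\varepsilon^\alpha)$$
locally on $\mathcal W$, with all spatial derivatives. Equations (2) extend these estimates to time derivatives.

*Step 3: The density.* By (3), $\rho^\sigma$ is the image of $\rho_0$ under the flow of $\nabla\theta$. By Step 2, $\nabla\theta=\Omega^0+O(\varepsilon^\alpha)$ in $C^m_{\rm loc}(\mathcal W)$. The set $\mathcal W$ is open and consists of complete trajectories of $\Omega^0$. So the flow of $\nabla\theta$ is within $O(\varepsilon^\alpha)$ of $\Phi_t$ in every $C^m_{\rm loc}(\mathcal X\times[0,1])$. The change of variables formula gives the estimate for $\rho^\sigma$. Since $\varepsilon=\sigma^2$, Part 1 follows.

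*Step 4: The blow-up set.* By Part 1, the gain stays bounded near each point of $\mathcal X$. Conversely, suppose $\sup_U|\nabla\Omega^\sigma(\cdot,0)|$ is bounded along a sequence $\sigma\to0$, with $U$ open. By (5) and Lemma 2, the functions $S(\cdot,0)=\varepsilon\log\rho_0-u_\varepsilon$ have bounded gradients and converge uniformly to $-u$. Along the sequence, their Hessians are bounded on $U$. Hence $u\in C^{1,1}_{\rm loc}(U)$, and $U\subset\mathcal X$ by Lemma 1. ∎

### Proof of Corollary 1

Choose a compact subset of $\mathcal X$ with $\rho_0$-mass greater than $1-\delta/2$. The limiting trajectories from this set have a compact neighborhood in $\mathcal W$, on which $\Omega^\sigma\to\Omega^0$ in $C^1$. Embed $\mathsf G$ in a Euclidean space, and stop the process when it leaves that neighborhood. The Doob and Gronwall inequalities show that, for initial states in the chosen set, the probability of leaving tends to zero. ∎

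### Proof of Theorem 3

Clearly (c) implies (b). By Theorem 2, (b) implies (a). Assume (a). Each $\Phi_t$ is then an injective local diffeomorphism of a compact connected manifold, so $\mathcal W=\mathsf G\times[0,1]$. All estimates below hold in every $C^m(\mathsf G\times[0,1])$.

Normalize $\theta(\cdot,0)$ to have mean zero. By Theorem 2 and (3), the pair $(\rho^\sigma,\theta)$ converges at rate $\varepsilon^{1/3}$ to a smooth solution $(\rho^0,\theta^0)$ of (3) with $\varepsilon=0$, and $\nabla\theta^0=\Omega^0$. The difference $U=(\eta,\vartheta):=(\rho^\sigma-\rho^0,\ \theta-\theta^0)$ satisfies
$$\begin{gathered}\partial_t\eta+\operatorname{div}(\eta\,\Omega^0+\rho^0\nabla\vartheta)=\operatorname{div}F_1,\qquad\partial_t\vartheta+\Omega^0\cdot\nabla\vartheta=F_2,\\ \eta(\cdot,0)=\eta(\cdot,1)=0,\qquad\int\vartheta(\cdot,0)\,d\mu=0.\end{gathered}\tag{16}$$
Here $(F_1,F_2)=\mathcal Q(U)+\varepsilon^2\mathcal B(U)$, where
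$$\mathcal Q(U)=\big(-\eta\nabla\vartheta,\ -\tfrac12|\nabla\vartheta|^2\big),\qquad\mathcal B(U)=\Big(0,\ -\frac{\Delta\sqrt{\rho^0+\eta}}{2\sqrt{\rho^0+\eta}}\Big).$$

We first solve (16) for arbitrary smooth data $(F_1,F_2)$. The second equation says that
$$\tilde\vartheta:=\vartheta(\Phi_t,t)=\vartheta_0+\int_0^tF_2(\Phi_s,s)\,ds,\qquad\text{where }\vartheta_0:=\vartheta(\cdot,0).$$
Put $M_t=d\Phi_t$ and $\tilde\eta=\eta(\Phi_t,t)\det M_t$. The first equation becomes
$$\partial_t\tilde\eta=\operatorname{div}\Big(\det M_t\;M_t^{-1}F_1(\Phi_t,t)-\rho_0\,(M_t^\top M_t)^{-1}\nabla\tilde\vartheta\Big).$$
So the endpoint conditions on $\eta$ can be met exactly when
$$\operatorname{div}\Big(\rho_0\Big[\int_0^1(M_t^\top M_t)^{-1}dt\Big]\nabla\vartheta_0\Big)=\operatorname{div}Y,$$
where the smooth vector field $Y$ depends linearly and continuously on $(F_1,F_2)$. This elliptic equation has a unique solution of mean zero. Hence (16) has a unique solution $U=\mathcal G(F_1,F_2)$, and $\mathcal G$ is a continuous linear operator on $C^\infty$ that does not depend on $\varepsilon$.

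We therefore have
$$U=\mathcal G\big(\mathcal Q(U)+\varepsilon^2\mathcal B(U)\big).\tag{17}$$
Since $\mathcal Q$ is quadratic, (17) improves $U=O(\varepsilon^\alpha)$ to $U=O(\varepsilon^{\min(2\alpha,2)})$. Starting from $\alpha=\frac13$, three steps give $U=O(\varepsilon^2)$.

Now suppose that $U=\sum_{j=1}^{N-1}\varepsilon^{2j}U_j+O(\varepsilon^{2N})$, with smooth $U_j$ independent of $\varepsilon$. We have just shown this for $N=1$. Then $\mathcal Q(U)$ and $\varepsilon^2\mathcal B(U)$ are polynomials in $\varepsilon^2$ with smooth coefficients, up to $O(\varepsilon^{2N+2})$. By (17), so is $U$. Induction on $N$ proves (c), because $\Omega^\sigma=\nabla\theta+\frac\varepsilon2\nabla\log\rho^\sigma$. ∎

### Proof of Corollary 2

*Part 1.* Expand $\frac12|\nabla\theta+\frac\varepsilon2\nabla\log\rho^\sigma|^2\rho^\sigma$. By (3), the cross term integrates over $\mathsf G$ to $\frac\varepsilon2\frac d{dt}\int\rho^\sigma\log\rho^\sigma\,d\mu$. The other two terms have expansions in $\varepsilon^2$ by Theorem 3.

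*Part 2.* The family $\Omega^\sigma$, $0<\sigma\le1$, is smoothly bounded. This follows from Theorem 3 for small $\sigma$, and from Lemma 2(1) and the heat equation otherwise. For every $k$, the truncation error in $H^k$ is at most $C\Lambda^{-N}\|\Omega^\sigma\|_{H^{k+N}}$. Take $k>n/2$.

*Part 3.* By Theorem 3, $\Omega^s$ equals a polynomial of degree less than $N$ in $s^2$, up to $O(s^{2N})$ in $C^m$. Interpolation reproduces this polynomial. The Lagrange weights for the nodes $j\sigma^2$ are bounded on $[0,\sigma^2]$ by a constant depending only on $N$, so the total error is $O(\sigma^{2N})$. ∎
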